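# Order-Optimal Assisted-Capacity Bounds for Noisy Landau–Streater Channels and Other Low-Noise Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate degradability bounds the capacities of a quantum channel through the error with which the receiver can imitate the environment. For noisy Landau–Streater channels of spin $j$ and noise probability $p$, Lo, Lee, and Hsieh showed that this error is $O(p^2)$ and deduced a capacity remainder $O(p^2\log(1/p))$. We determine how far this approach can be improved. For every channel within diamond distance $1/4$ of the identity, the optimal degradability error equals, up to absolute constant factors, the quantum capacity of the complementary channel assisted by symmetric side channels. A 50% erasure channel suffices as the side channel. We also show that at distance $\varepsilon\le1/4$ the private capacity exceeds the single-use coherent information by $O(\varepsilon^2)$, with no logarithm and no dependence on dimension or Kraus rank. For noisy Landau–Streater channels with $0\le p\le1/8$, the erasure-assisted private capacity exceeds the coherent information of the maximally mixed input by $\Theta(p^2/[j(j+1)])$, with absolute constants. No degradable extension can give a remainder of smaller order. Our capacity lower bounds use the side channel, and the order of the unassisted private remainder is left open.

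## I. Introduction

A channel is degradable when its receiver can reproduce the output of its environment. Its quantum and private capacities then equal the single-use coherent information $Q^{(1)}$ [1, 2]. Sutter, Scholz, Winter, and Renner [3] showed that a reconstruction error $\eta$ changes this conclusion by $O(\eta\log(d_E/\eta))$, where $d_E$ is the dimension of the environment. Leditzky, Leung, and Smith applied this estimate near the identity channel [4].

Lo, Lee, and Hsieh [5] studied the noisy Landau–Streater (NLS) channels $\mathscr M_{j,p}$. They proved $\eta\le(38/3)p^2$ for all spins and $p\le1/8$. They deduced that the quantum capacity lies within $O(p^2\log(1/p))$ of

$$q_j(p)=\log(2j+1)-h_2(p)-p\log3 .$$

Flagged degradable extensions give a remainder of the same order [6].

Lee and Hsieh [7] have since proved $\eta\le6\varepsilon^2$ at distance $\varepsilon$ from the identity. They also found the limit of $\eta/p^2$ for each fixed mixture of the identity with a noise channel. For the private capacity they obtain

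$$P-Q^{(1)}\le36\,\xi^2\log(1/\xi)+O_{d_E}(\xi^2),$$

where $\xi$ is the optimal recovery error. For the unassisted quantum capacity, the remainder is now known to vanish below a dimension-dependent noise level [8, 9]. The private capacity, in contrast, still requires regularization at low noise [8].

These results leave open whether the quadratic reconstruction error corresponds to any communication rate, and whether the logarithm is needed. A natural setting for both questions is communication assisted by a symmetric side channel [2, 10]. Such a channel has zero capacity, and both the continuity method and degradable extensions give bounds that remain valid in its presence. We prove three results. They concern the low-noise class of Sec. II B, which contains every mixture $(1-p)\mathrm{id}+p\mathcal L$ with $p\le1/8$ and every channel within distance $1/4$ of the identity.

*(i) An operational meaning for the degradability error.* There is an explicit commutator norm $\Omega$ such that

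$$\eta(\mathcal N)\asymp\Omega\asymp Q(\mathcal N^c\otimes\mathcal E)\asymp Q_{ss}(\mathcal N^c).$$

Here $\mathcal E$ is a sufficiently large 50% erasure channel, $Q_{ss}$ is the symmetric-side-channel capacity, and $\asymp$ denotes equality up to absolute constant factors. For the depolarizing channel, Leung and Watrous [11] exhibited an unassisted rate for the complement that is exponentially small in $1/p$. The assisted rate is $\Theta(p^2)$.

*(ii) A private-capacity bound without logarithm or dimension.* Every channel with recovery error $\xi\le1/4$ satisfies $P\le Q^{(1)}+1200\,\xi^2$.

*(iii) The exact order of the assisted NLS remainder.* For all spins and $0\le p\le1/8$,

$$\frac{p^2}{1400\,j(j+1)}\le P(\mathscr M_{j,p}\otimes\mathcal E)-q_j(p)\le\frac{2300\,p^2}{j(j+1)} .$$

The corresponding statement holds for the depolarizing, $SU(N)$ generator, and noisy Werner–Holevo families of Ref. [5].

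The upper bound starts from the Kraus-operator correction of Ref. [7] and the flagged-extension viewpoint of Ref. [6]. The step that removes the logarithm replaces entropy continuity with a bound on a second difference of conditional mutual information. The lower bound compares a gain that is linear in a weak signal with a cost that is quadratic. Related support arguments appear in Refs. [12, 13], and the use of an erasure channel follows Ref. [14].

Section II fixes the notation. Section III states the central theorem and proves its lower bounds, and Sec. IV proves its upper bounds. Section V derives the capacity statements, which Sec. VI evaluates for the families above.

## II. Preliminaries and channel model

### A. Capacities and error conventions

We work with finite-dimensional systems, base-two logarithms, and the diamond norm without a factor of one half. A Kraus list $K_0,\dots,K_m$ defines the isometry $V=\sum_\mu K_\mu\otimes|\mu\rangle$ from $A$ to $BE$. Its two marginals are $\mathcal N$ and $\mathcal N^c$. The degradability error is

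$$\eta(\mathcal N)=\inf_{\mathcal D\ \mathrm{CPTP}}\|\mathcal N^c-\mathcal D\circ\mathcal N\|_\diamond .$$

Write $I_c(\mathcal N,\rho)=S(B)-S(E)$ and $Q^{(1)}=\max_\rho I_c$. The quantum capacity $Q$ is the regularization of $Q^{(1)}$. The private capacity $P$ is the regularization of the maximum, over ensembles with classical label $R$, of

$$I(R:B)-I(R:E)=I_c(\mathcal N,\bar\rho)-\sum_i p_i\,I_c(\mathcal N,\rho_i),\tag{1}$$

where $\bar\rho=\sum_ip_i\rho_i$ [15].

A channel $\mathcal A$ is *symmetric* if it has a complement equal to itself. The 50% erasure channel is an example. Let $Q_{ss}(\mathcal N)$ and $P_{ss}(\mathcal N)$ be the suprema of $Q(\mathcal N\otimes\mathcal A)$ and $P(\mathcal N\otimes\mathcal A)$ over symmetric $\mathcal A$.

Our main quantity is the *information defect*

$$\Delta(\mathcal N)=\sup_{\rho_{RAF}}\big[I(R:E|F)-I(R:B|F)\big],\tag{2}$$

where $R$ and $F$ are arbitrary. Channels with $\Delta=0$ are called informationally degradable [16]. The single-letter formula of Ref. [10] gives $Q_{ss}(\mathcal N^c)=\Delta/2$. We use only the inequality "$\le$", which is proved in Sec. V.

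### B. Low-noise channels and their commutator norm

Call a channel $\mathcal N:A\to A$ *low-noise* if it has a Kraus list with

$$K_0^\dagger K_0\ge(1-p)I,\qquad 0\le p\le\tfrac18 .\tag{3}$$

Mixtures $(1-p)\mathrm{id}+p\mathcal L$ have this property with $K_0=\sqrt{1-p}\,I$.

So does every channel with $\|\mathcal N-\mathrm{id}\|_\diamond\le2p$ [7, Sec. II-A]. We recall the argument. The vectors $(\operatorname{tr}\rho K_\mu)_\mu$ form a compact convex set. Their squared lengths are entanglement fidelities, and so are at least $1-p$. Let $c$ be the unit vector along the shortest of them. Then $K=\sum_\mu\bar c_\mu K_\mu$ satisfies $\operatorname{Re}\operatorname{tr}\rho K\ge\sqrt{1-p}$ for all states $\rho$. Hence $K^\dagger K\ge(1-p)I$, and $K$ is the first member of another Kraus list.

Given Eq. (3), put $T_\mu=K_\mu K_0^{-1}$, so that $T_0=I$. Latin Kraus indices run from $1$ to $m$. Define

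$$\mathcal K(X)=K_0XK_0^\dagger,\qquad\Lambda(X)=\sum_kT_kXT_k^\dagger,\qquad x=\frac p{1-p}\le\frac17 .$$

Then

$$\mathcal N=(\mathrm{id}+\Lambda)\circ\mathcal K,\qquad\Lambda^\dagger(I)=(K_0K_0^\dagger)^{-1}-I\le xI,\qquad\|K_0^{-1}\|^2\le\tfrac87 .$$

The commutator norm is

$$\Omega=\|\Gamma\|,\qquad\Gamma=\sum_{k,l}[T_k,T_l]^\dagger[T_k,T_l].\tag{4}$$

The column of all products $T_kT_l$ has norm at most $x$, so $\Omega\le4x^2$.

The map $\mathcal N$ is invertible. Introduce the completely positive (CP) maps

$$\mathcal N_{\rm e}=\mathcal K^{-1}\sum_{n\ \rm even}\Lambda^n,\qquad\mathcal N_{\rm o}=\mathcal K^{-1}\sum_{n\ \rm odd}\Lambda^n,\qquad\mathcal N^+=\mathcal N_{\rm e}+\mathcal N_{\rm o}.$$

They satisfy

$$\mathcal N^{-1}=\mathcal N_{\rm e}-\mathcal N_{\rm o},\qquad\|\mathcal N^{-1}\|_\diamond,\ \|\mathcal N^+\|_\diamond\le\tfrac87\cdot\tfrac76=\tfrac43 .\tag{5}$$

## III. A uniform two-sided bound

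**Theorem 1 (Degradability error and information defect).** *Every low-noise channel satisfies*

$$\frac\Omega5\le\eta(\mathcal N)\le7\,\Omega,\qquad\frac\Omega{125}\le\Delta(\mathcal N)\le575\,\Omega .\tag{6}$$

*In particular, a low-noise channel is informationally degradable if and only if it is degradable, and this holds exactly when the $T_k$ commute.*

The first pair of inequalities is a uniform counterpart of the fixed-mixture limit in Ref. [7]. The second pair is the main result.

Without a restriction on the noise, neither of $\eta$ and $\Delta$ is bounded by a constant multiple of the other. The complement of $\mathscr M_{1,1/2}$ has $\Delta=0<\eta$ by the result of Zhu and Wang [17]. The $d$-dimensional erasure channel with erasure probability $1/2+t$ has $\eta\le4t$ and $\Delta\ge4t\log d$.

### A. A signal that the environment detects without background

Assume $\Omega>0$, and let $v$ be a unit eigenvector of $\Gamma$ with eigenvalue $\Omega$. Set

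$$\rho=\sum_{n\ge0}\Lambda^n(|v\rangle\langle v|),\qquad U=\sum_\mu T_\mu\otimes|\mu\rangle_F,$$

$$D_k=(T_k\otimes I)U-UT_k=\sum_l[T_k,T_l]\otimes|l\rangle_F .$$

Define two positive operators on $AF$:

$$\sigma=U\rho U^\dagger,\qquad\chi=\sum_kD_k\rho D_k^\dagger .$$

We have $\Lambda(\rho)\le\rho$. Also $(a-b)\rho(a-b)^\dagger\le2a\rho a^\dagger+2b\rho b^\dagger$ for any operators $a,b$. Therefore

$$\chi\le2\Lambda(\sigma)+2U\Lambda(\rho)U^\dagger\le2(\mathrm{id}+\Lambda)(\sigma).\tag{7}$$

Let $z=\operatorname{tr}(\mathrm{id}+\Lambda)(\sigma)$ and $z_*=\operatorname{tr}(\mathrm{id}+\Lambda)(\chi)$. Since $\mathcal N$ preserves trace,

$$\alpha_0=\mathcal K^{-1}(\sigma)/z,\qquad\alpha_*=\mathcal K^{-1}(\chi)/z_*$$

are states on $AF$. Put $\hat\chi=\chi/\operatorname{tr}\chi$. By Eq. (7), there are states $\tau_0,\tau_1$ with

$$\mathcal N(\alpha_0)=(1-b)\tau_0+b\hat\chi,\qquad\mathcal N(\alpha_*)=(1-\theta)\hat\chi+\theta\tau_1,\tag{8}$$

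where $b=\operatorname{tr}\chi/(2z)$ and $\theta=\operatorname{tr}\Lambda(\chi)/z_*$.

Now $\operatorname{tr}\chi=\operatorname{tr}\Gamma\rho$ lies between $\Omega$ and $\Omega\operatorname{tr}\rho$. Moreover $\operatorname{tr}\rho\le z\le(1+x)^2/(1-x)\le32/21$. Hence

$$\tfrac{21}{64}\Omega\le b\le\tfrac2{49},\qquad\theta\le\tfrac x{1+x}\le\tfrac18 .\tag{9}$$

On $EF$, let $\Pi$ project onto the span of the vectors

$$|a_l\rangle=\big(|0\rangle_E|l\rangle_F-|l\rangle_E|0\rangle_F\big)/\sqrt2 .$$

Since $VK_0^{-1}=\sum_\mu T_\mu\otimes|\mu\rangle_E$, we find

$$\langle a_l|VK_0^{-1}U=0,\qquad\langle a_l|VK_0^{-1}D_k=[T_k,T_l]/\sqrt2 .$$

Consequently

$$\operatorname{tr}\Pi\,\mathcal N^c(\alpha_0)=0,\qquad\operatorname{tr}\Pi\,\mathcal N^c(\alpha_*)=\frac{1-\theta}2 .\tag{10}$$

The environment thus detects $\alpha_*$ with no false positives. The receiver must detect $\hat\chi$ against a background of weight $b$.

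### B. The lower bounds

*Proof of the lower bounds in Theorem 1.* Let $\mathcal D$ be a degrading map with error $e$. For states $\omega$ on $BF$, put $t(\omega)=\operatorname{tr}\Pi\,\mathcal D(\omega)\in[0,1]$. Equations (8) and (10), applied to $\alpha_0$, give $b\,t(\hat\chi)\le e/2$. Applied to $\alpha_*$, they give

$$\frac{1-\theta}2-\frac e2\le(1-\theta)\frac e{2b}+\theta .$$

By Eq. (9),

$$e\ge\frac{b(1-3\theta)}{1-\theta+b}\ge\frac{2b}3\ge\frac\Omega5 .$$

Next fix $0\le r\le1$. Let $R$ be a uniform bit that selects the input $\alpha_0$ or $(1-r)\alpha_0+r\alpha_*$. Then

$$I(R:EF)\ge\frac{r(1-\theta)}4,\qquad I(R:BF)\le\frac{r^2}{4b}+\frac{r\theta}2 .\tag{11}$$

The first inequality holds because the outcome $\Pi$ has probability $r(1-\theta)/4$ and determines $R$. For the second, Eq. (8) shows that the state of $BF$ can be prepared from a classical variable with three values. Appendix A bounds the information in that variable.

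Subtracting, and choosing $r=5b/16$, we obtain

$$\Delta\ge\frac{5r}{32}-\frac{r^2}{4b}=\frac{25b}{1024}\ge\frac\Omega{125}.\qquad\square$$

## IV. A logarithm-free upper bound

We will realize $\mathcal N^c$ as a marginal of a channel that is noisier than $\mathcal N$, but carries an additional flag of probability $O(\Omega)$. The extra noise then compensates for the flag, up to an error linear in the flag probability.

### A. A second-difference estimate

Fix $\rho_{RAF}$. A CP map $\Phi$ has *weight* $c$ if $\operatorname{tr}\Phi(X)=c\operatorname{tr}X$ for all $X$. For such a map from $A$ to a system $O$, define

$$\mathcal I(\Phi)=c\,I(R:O|F)_{(\Phi/c)(\rho)},\qquad\mathcal I(0)=0 .$$

This quantity is nonnegative and homogeneous. Data processing gives $\mathcal I(\mathcal R\circ\Phi)\le c'\,\mathcal I(\Phi)$ when $\mathcal R$ has weight $c'$. In a direct sum of weighted maps, the label of the summand is independent of $RF$. Therefore

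$$\mathcal I(\Phi+\Psi)\le\mathcal I(\Phi\oplus\Psi)=\mathcal I(\Phi)+\mathcal I(\Psi).\tag{12}$$

**Lemma 1.** *If $\Phi$ has any weight and $\Psi$ has weight $y$, then*

$$\mathcal I(\Phi)+\mathcal I(\Phi+2\Psi)\le2\,\mathcal I(\Phi+\Psi)+2y .$$

*Proof.* Extend $S(\omega)=-\operatorname{tr}\omega\log\omega$ and $D(\omega\|\tau)=\operatorname{tr}\omega(\log\omega-\log\tau)$ to positive operators. For $\omega=\Phi(\rho)$ and weight $c$,

$$\mathcal I(\Phi)=S(\omega_{OF})-S(\omega_{ROF})+c\,S(R|F)_\rho .$$

The last term is linear in $\Phi$. Put $\tau=\Psi(\rho)$. Then

$$2\mathcal I(\Phi+\Psi)-\mathcal I(\Phi)-\mathcal I(\Phi+2\Psi)=J_{OF}-J_{ROF},$$

where, on the indicated marginal,

$$J=2S(\omega+\tau)-S(\omega)-S(\omega+2\tau)=D(\omega\|\omega+\tau)+D(\omega+2\tau\|\omega+\tau).$$

Concavity gives $J\ge0$. Joint subadditivity of $D$ gives $J\le D(0\|\tau)+D(2\tau\|\tau)=2y$. $\square$

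### B. Correcting the Kraus operators

Let $f(t)=\sum_nf_nt^n$ be either $1+t$ or $(1-2t)^{-1}$. Define positive operators $Y,Z$ by

$$Y^2=f(\Lambda^\dagger)^{-1}(I),\qquad Z^2=(\mathrm{id}+\Lambda^\dagger)(Y^2).$$

In both cases,

$$\tfrac57I\le Y^2\le I,\qquad Z^2\ge Y^2 .$$

For the second choice of $f$, this follows from $Y^2=I-2\Lambda^\dagger(I)$. For the first, the Neumann series gives $\|Y^2-I\|\le1/6$, and then $Y^2=I-\Lambda^\dagger(Y^2)\le I$.

For a word $w=(k_1,\dots,k_n)$, including the empty word, put $T_w=T_{k_1}\cdots T_{k_n}$ and

$$S_w=\sqrt{f_{|w|}}\;ZT_wK_0,\qquad W=\sum_\mu YT_\mu Z^{-1}\otimes|\mu\rangle .$$

The definition of $Z$ makes $W$ an isometry from $A$ to $BE$. Also

$$\sum_wS_w^\dagger S_w=K_0^\dagger\,f(\Lambda^\dagger)(Z^2)\,K_0=\mathcal N^\dagger(I)=I .$$

The $S_w$ are therefore Kraus operators of a channel $\mathcal S$. For $f=1+t$ we have $Z=I$, and they are the original $K_\mu$.

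Bold letters denote columns indexed by words, with $\|\mathbf M\|^2=\|\sum_wM_w^\dagger M_w\|$. Products and linear maps act on columns entrywise. All series below converge because $2x<1$.

**Lemma 2.** *Put $\delta=13\Omega/4$ if $f=1+t$, and $\delta=23\Omega$ if $f=(1-2t)^{-1}$. There are operators $M_w$ and $N_w$ such that*

$$(M_w\otimes I_E)V=WS_w+N_w,\qquad W^\dagger N_w=0,\qquad\sum_wM_w^\dagger M_w\le(1+\delta)I .\tag{13}$$

*Proof.* Start with $M^0_w=\sqrt{f_{|w|}}\,YT_w$. The discrepancy is

$$D'_w=(M_w^0\otimes I)V-WS_w=\sqrt{f_{|w|}}\sum_kY[T_w,T_k]K_0\otimes|k\rangle .$$

For $|w|=n$, the Leibniz rule writes the column $([T_w,T_k])_{w,k}$ as a sum of $n$ columns, each of squared norm at most $x^{n-1}\Omega$. Thus

$$\|\mathbf D'\|^2\le\Omega\sum_nf_nn^2x^{n-1}.\tag{14}$$

The sum equals $1$ for the first choice of $f$. For the second, it equals $2(1+2x)/(1-2x)^3\le882/125$.

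We now remove the component of $\mathbf D'$ in the range of $W$. Consider the linear map

$$\mathcal W(M)=W^\dagger(M\otimes I)V=Z^{-1}(\mathrm{id}+\Lambda^\dagger)(YM)\,K_0 .$$

Its inverse is $\mathcal W^{-1}(H)=Y^{-1}(\mathrm{id}+\Lambda^\dagger)^{-1}(ZHK_0^{-1})$. Set

$$\mathbf H=W^\dagger\mathbf D',\qquad\mathbf M=\mathbf M^0-\mathcal W^{-1}(\mathbf H),\qquad\mathbf N=(\mathbf M\otimes I)V-W\mathbf S .$$

Since $\mathbf H=\mathcal W(\mathbf M^0)-\mathbf S$, we have $\mathcal W(\mathbf M)=\mathbf S$. This is the condition $W^\dagger\mathbf N=0$.

The column $\mathbf D'$ has no component along $|0\rangle_E$, so $\|Z\mathbf H\|\le\sqrt x\,\|\mathbf D'\|$. The map $\Lambda^\dagger$ has norm at most $x$ on columns. Hence

$$\|\mathcal W^{-1}(\mathbf H)\|\le\sqrt{\tfrac75}\cdot\tfrac76\cdot\sqrt{\tfrac17}\cdot\sqrt{\tfrac87}\;\|\mathbf D'\|\le0.56\,\|\mathbf D'\| ,$$

and therefore $\|\mathbf N\|\le1.56\,\|\mathbf D'\|$.

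Finally, orthogonality gives $\mathcal N^\dagger(\mathbf M^\dagger\mathbf M)=I+\mathbf N^\dagger\mathbf N$. Since $\mathcal N^\dagger$ is unital, Eq. (5) yields

$$\mathbf M^\dagger\mathbf M\le\big(1+\tfrac43\|\mathbf N\|^2\big)I\le\big(1+\tfrac{13}4\|\mathbf D'\|^2\big)I .$$

Equation (14) completes the proof. $\square$

### C. Absorbing the flag

In this subsection $f=(1-2t)^{-1}$. Thus $\mathcal S=\mathcal Z\circ\sum_n2^n\Lambda^n\circ\mathcal K$, where $\mathcal Z(X)=ZXZ$.

**Lemma 3.** *Let*

$$\hat{\mathcal S}=\begin{pmatrix}\mathcal S&\mathcal O\\\mathcal O'&\mathcal X\end{pmatrix}$$

*be a CP map of weight $1+\delta$, written in blocks with respect to an orthogonal decomposition of its output space. Then*

$$\mathcal I(\hat{\mathcal S})\le(1+16\delta)\,\mathcal I(\mathcal N)+14\delta .$$

*Proof.* The block $\mathcal X$ has weight $\delta$. Let $\hat{\mathcal S}_-$ be $\hat{\mathcal S}$ followed by conjugation with $I\oplus(-I)$. The map $\hat{\mathcal S}\mathcal N_{\rm e}+\hat{\mathcal S}_-\mathcal N_{\rm o}$ is CP. Conjugating its output with $3^{-1/2}I\oplus\sqrt{12}\,I$ gives the CP map

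$$\begin{pmatrix}\frac13\mathcal S\mathcal N^+&2\mathcal O\mathcal N^{-1}\\2\mathcal O'\mathcal N^{-1}&12\mathcal X\mathcal N^+\end{pmatrix}.$$

Multiplying the power series, we get

$$\mathcal S\mathcal N^{-1}=\mathcal Z\sum_n\frac{2^{n+1}+(-1)^n}3\Lambda^n,\qquad\mathcal S\mathcal N^+=\mathcal Z\sum_n(2^{n+1}-1)\Lambda^n .$$

Thus $\mathcal S\mathcal N^{-1}-\frac13\mathcal S\mathcal N^+$ is CP. Add it to the upper-left block, which becomes the trace-preserving map $\mathcal S\mathcal N^{-1}$.

By Eq. (5), the lower-right block multiplies the trace of a positive input by at most $16\delta$. Add a CP map $\mathcal P$ to that block so that it has weight exactly $16\delta$. The result is a CP map $\mathcal R$ of weight $1+16\delta$, and

$$\mathcal R\mathcal N=\begin{pmatrix}\mathcal S&2\mathcal O\\2\mathcal O'&12\mathcal X\mathcal N^+\mathcal N+\mathcal P\mathcal N\end{pmatrix}.$$

The map $\mathcal N^+\mathcal N-\mathrm{id}=2\mathcal K^{-1}\sum_{n\ge1}\Lambda^n\mathcal K$ is CP. The lower-right block can therefore be written as $2\mathcal X+2\mathcal Y$, where $\mathcal Y$ is CP of weight $7\delta$.

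Regard $\mathcal S$ and $\mathcal Y$ as maps into their respective blocks. Then $2(\hat{\mathcal S}+\mathcal Y)=\mathcal R\mathcal N+\mathcal S$, and Eq. (12) gives

$$2\,\mathcal I(\hat{\mathcal S}+\mathcal Y)\le(1+16\delta)\,\mathcal I(\mathcal N)+\mathcal I(\mathcal S).$$

Measuring which block the output lies in gives

$$\mathcal I(\hat{\mathcal S}+2\mathcal Y)\ge\mathcal I(\mathcal S).$$

Apply Lemma 1 with $\Phi=\hat{\mathcal S}$ and $\Psi=\mathcal Y$. The two terms $\mathcal I(\mathcal S)$ cancel, and the claim follows. $\square$

### D. The upper bounds

*Proof of the upper bounds in Theorem 1.* For either choice of $f$, put $M_*=\big((1+\delta)I-\mathbf M^\dagger\mathbf M\big)^{1/2}$.

First take $f=1+t$. Define the degrading channel

$$\mathcal D(X)=\frac{\big[\operatorname{tr}(M_\mu XM_\nu^\dagger)\big]_{\mu,\nu}+\operatorname{tr}(M_*XM_*^\dagger)\,|0\rangle\langle0|}{1+\delta}.$$

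The cross terms in $\mathcal D\mathcal N$ vanish because $W^\dagger N_\mu=0$. Hence $(1+\delta)\mathcal D\mathcal N-\mathcal N^c$ is CP of weight $\delta$. It follows that $\eta\le2\delta\le7\Omega$.

Now take $f=(1-2t)^{-1}$, and define

$$\mathcal C(X)=\Big(\sum_wM_wXM_w^\dagger\Big)\oplus M_*XM_*^\dagger,\qquad\hat{\mathcal S}(X)=(\mathcal C\otimes\mathrm{id}_E)(VXV^\dagger).$$

The map $\hat{\mathcal S}$ has weight $1+\delta$, and its $E$ marginal is $(1+\delta)\mathcal N^c$. By Eq. (13), its block on the range of $W$, inside the first summand, is $\mathcal S$. Data processing and Lemma 3 give

$$\mathcal I(\mathcal N^c)\le\frac{\mathcal I(\hat{\mathcal S})}{1+\delta}\le(1+15\delta)\,\mathcal I(\mathcal N)+14\delta .\tag{15}$$

It remains to bound $\mathcal I(\mathcal N)$ on the states that contribute to $\Delta$. Write $I_0=I(R:A|F)$. Let the receiver apply a channel that has the contraction $\sqrt{1-p}\,K_0^{-1}$ among its Kraus operators. The composite channel is a mixture of the identity, with probability $1-p$, and another channel. Revealing the classical label of this mixture increases conditional mutual information by at most $h_2(p)$. Hence

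$$I(R:B|F)\ge(1-p)I_0-h_2(p).$$

The same inequality holds with $F$ replaced by a system $F'$ that purifies $\rho_{RAF}$. Purity gives $I(R:A|F')=I_0$ and $I(R:E|F)=I_0-I(R:B|F')$. Therefore

$$\mathcal I(\mathcal N^c)\le pI_0+h_2(p).$$

If $\mathcal I(\mathcal N^c)>\mathcal I(\mathcal N)$, the last two displays force $(1-2p)I_0<2h_2(p)$. Then

$$\mathcal I(\mathcal N)<\frac{h_2(p)}{1-2p}<\frac{11}{15}.$$

Equation (15) now gives $\Delta\le25\delta=575\,\Omega$. $\square$

## V. Capacity consequences

Call $\mathcal N$ *irreducibly covariant* if it commutes with conjugation by an irreducible unitary representation $U_g$ of a compact group. For such a channel, write $q=I_c(\mathcal N,I/d)$, where $d=\dim A$.

The following estimates use the standard telescoping argument; compare Refs. [3, 10, 18].

**Proposition 1.** *For every channel,*

$$Q_{ss}(\mathcal N^c)\le\tfrac12\Delta,\qquad P_{ss}(\mathcal N)\le Q^{(1)}(\mathcal N)+\tfrac32\Delta .$$

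*If $\mathcal N$ is irreducibly covariant, $Q^{(1)}$ can be replaced by $q$.*

*Proof.* Consider any input to $(\mathcal N\otimes\mathcal A)^{\otimes n}$, with $\mathcal A$ symmetric and a purifying reference $R$. Let $G$ be the output of $\mathcal A^{\otimes n}$. By symmetry, the coherent information is $c=S(B^nG)-S(E^nG)$, and that of $(\mathcal N^c\otimes\mathcal A)^{\otimes n}$ is $-c$.

Put $F_i=B_{<i}E_{>i}G$. Purity and telescoping give

$$-2c=I(R:E^nG)-I(R:B^nG)=\sum_i\big[I(R:E_i|F_i)-I(R:B_i|F_i)\big]\le n\Delta .$$

This proves the first claim.

Telescoping also gives $c=\sum_i[S(B_i|F_i)-S(E_i|F_i)]$. For any $\rho_{AF}$,

$$S(B|F)-S(E|F)=I_c(\mathcal N,\rho_A)+I(F:E)-I(F:B)\le I_c(\mathcal N,\rho_A)+\Delta .\tag{16}$$

Thus $-n\Delta/2\le c\le n(Q^{(1)}+\Delta)$ for every input. Equation (1) gives the second claim.

In the covariant case, Schur's lemma and Carathéodory's theorem supply a finite mixture of the $U_g$ that depolarizes completely. Apply it to $A$ and record $g$ in $F$. The left side of Eq. (16) is unchanged, and the input marginal becomes $I/d$. $\square$

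**Theorem 2 (Assisted capacities).** *Let $\mathcal N$ be low-noise, with dimension $d$ and $m+1$ Kraus operators. Let $\mathcal E$ be a 50% erasure channel of input dimension at least $4d^2(m+1)^2$. Then*

$$\frac\Omega{2800}\le Q(\mathcal N^c\otimes\mathcal E)\le Q_{ss}(\mathcal N^c)\le288\,\Omega,\tag{17}$$

$$P(\mathcal N)\le P_{ss}(\mathcal N)\le Q^{(1)}(\mathcal N)+863\,\Omega .\tag{18}$$

*If $\mathcal N$ is also irreducibly covariant, then*

$$q+\frac\Omega{2800}\le P(\mathcal N\otimes\mathcal E)\le P_{ss}(\mathcal N)\le q+863\,\Omega .\tag{19}$$

*Proof.* The upper bounds follow from Theorem 1 and Proposition 1.

For the lower bound in Eq. (17), assume $\Omega>0$ and take the state $\rho_{RAF}$ of Sec. III B. Purify it with a system $F'$ of dimension $2d(m+1)$. Send $A$ through $\mathcal N^c$, and send $F$ and $F'$ through two independent 50% erasure channels. Averaging over the four erasure patterns, the coherent information is

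$$\frac14\sum_{G\in\{\varnothing,F,F',FF'\}}\big[S(EG)-S(BG)\big].$$

By purity, this equals

$$\tfrac14\big[I(R:EF)-I(R:BF)+I(R:E)-I(R:B)\big]\ge\tfrac14\big[I(R:EF)-2I(R:BF)\big].$$

By Eqs. (9) and (11), the choice $r=3b/32$ makes the right side at least

$$\frac14\Big(\frac{3r}{32}-\frac{r^2}{2b}\Big)=\frac{9b}{8192}\ge\frac\Omega{2800}.$$

Two uses of $\mathcal N^c\otimes\mathcal E$ can carry two independent copies of this state. One erasure channel carries both copies of $F$, and the other carries both copies of $F'$. The coherent information doubles, so the same rate is achieved per use.

For Eq. (19), take any input to $(\mathcal N\otimes\mathcal E)^{\otimes n}$ and call its coherent information $c$. Form an ensemble by applying the depolarizing mixture of the $U_g$ independently to each system $A$. Every member has coherent information $c$. The average state is maximally mixed on $A^n$ and uncorrelated with the erasure inputs, so its coherent information is $nq$. Equation (1) gives private information $nq-c$. Optimizing and regularizing yields

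$$P(\mathcal N\otimes\mathcal E)\ge q+Q(\mathcal N^c\otimes\mathcal E).\qquad\square$$

**Corollary 1 (Private capacity at small recovery error).** *Let $\mathcal N:A\to B$ be a channel with $\xi=\min_{\mathcal R}\|\mathcal R\circ\mathcal N-\mathrm{id}\|_\diamond\le1/4$, where the minimum is over channels. Then*

$$Q^{(1)}(\mathcal N)\le Q(\mathcal N)\le P(\mathcal N)\le P_{ss}(\mathcal N)\le Q^{(1)}(\mathcal N)+1200\,\xi^2 .$$

*Proof.* Post-processing weakens the receiver and enlarges the environment, so $\Delta(\mathcal N)\le\Delta(\mathcal R\circ\mathcal N)$. For the optimal $\mathcal R$, the composite is low-noise with $p=\xi/2$, and has $\Omega\le4x^2\le(64/49)\xi^2$. Apply Theorem 1 to the composite and Proposition 1 to $\mathcal N$. $\square$

**Corollary 2 (Limit of degradable extensions).** *Let $\mathcal N$ be low-noise and irreducibly covariant. If $\mathcal N=\mathcal R\circ\hat{\mathcal N}$ for a channel $\mathcal R$ and a degradable channel $\hat{\mathcal N}$, then $Q(\hat{\mathcal N})\ge q+\Omega/2800$.*

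*Proof.* We have $\Delta(\hat{\mathcal N})=0$, so Proposition 1 gives

$$Q^{(1)}(\hat{\mathcal N})\ge P(\hat{\mathcal N}\otimes\mathcal E)\ge P(\mathcal N\otimes\mathcal E).$$

Now use Eq. (19). $\square$

## VI. The adjoint-eigenoperator criterion and further families

Let $\mathcal N_p=(1-p)\mathrm{id}+p\mathcal L$, where the channel $\mathcal L$ has Kraus operators $L_1,\dots,L_m$. The criterion of Ref. [5] is $\mathcal L^\dagger(L_k)=(1-\gamma)L_k$ for one real $\gamma$. Under this criterion, as noted in Ref. [7],

$$\sum_{k,l}[L_k,L_l]^\dagger[L_k,L_l]=2I-\sum_l\big(L_l^\dagger\mathcal L^\dagger(L_l)+\text{h.c.}\big)=2\gamma I .$$

Since $T_k=\sqrt x\,L_k$, we obtain $\Omega=2\gamma p^2/(1-p)^2$. Theorem 2 then has the following consequence.

**Corollary 3 (The adjoint eigenvalue as a capacity remainder).** *Suppose that $\mathcal N_p$ is irreducibly covariant and satisfies the criterion. For $0\le p\le1/8$ and $\mathcal E$ as in Theorem 2,*

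$$q+\frac{\gamma p^2}{1400}\le P(\mathcal N_p\otimes\mathcal E)\le P_{ss}(\mathcal N_p)\le q+2300\,\gamma p^2 .$$

The four families of Ref. [5] are irreducibly covariant, and that paper computes their values of $\gamma$. Their noise operators are traceless, mutually orthogonal, and of equal norm. Hence $q=\log d-h_2(p)-p\log m$.

| Family | Noise channel $\mathcal L(X)$ | $m$ | $\gamma$ |
|---|---|---|---|
| NLS, spin $j$ | $\sum_kJ_kXJ_k/[j(j+1)]$ | $3$ | $1/[j(j+1)]$ |
| Depolarizing | $(d\operatorname{tr}(X)I-X)/(d^2-1)$ | $d^2-1$ | $d^2/(d^2-1)$ |
| $SU(N)$ generators | $\sum_at_aXt_a/C_R$ | $N^2-1$ | $C_A/(2C_R)$ |
| Werner–Holevo, $d\ge3$ | $(\operatorname{tr}(X)I-X^{\mathsf T})/(d-1)$ | $d(d-1)/2$ | $(d-2)/(d-1)$ |

Here $J_k$ are the spin-$j$ generators and $t_a$ are the generators of a nontrivial irreducible representation of $SU(N)$. The numbers $C_R$ and $C_A$ are the quadratic Casimirs of that representation and of the adjoint representation.

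The first row gives result (iii) of the introduction. In the other rows the environment can be arbitrarily large, but its dimension does not enter the remainder. This removes the dimension-dependent continuity penalty that Ref. [5] identified for those families.

## VII. Conclusion

Near the identity, the degradability error is a communication rate up to absolute constants. It measures how much quantum information the environment can receive with the help of a symmetric side channel. For NLS channels with $p\le1/8$, the remainder $O(p^2\log(1/p))$ of Ref. [5] improves to $O(p^2/[j(j+1)])$, and the improved bound also covers the private capacity. No bound that remains valid for the erasure-assisted private capacity can have a smaller order.

We have not optimized the constants. Because of their size, the new upper bound is numerically better than that of Ref. [5] only at large spin or extremely low noise. It would be interesting to know whether $Q_{ss}(\mathcal N_p^c)/\eta(\mathcal N_p)$ has a limit independent of the noise channel. The order of the unassisted gap $P(\mathscr M_{j,p})-q_j(p)$ also remains open. If it is $o(p^2)$ at some fixed spin, Corollary 3 would show that private capacity is nonadditive for that NLS channel and an erasure channel at all sufficiently small $p>0$.

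## Appendix A: Scalar estimate for the receiver's information

By Eq. (8), the receiver's two states in Sec. III B are mixtures of $\tau_0,\hat\chi,\tau_1$ with weights

$$P_0=(1-b,\ b,\ 0),\qquad P_1=\big((1-r)(1-b),\ (1-r)b+r(1-\theta),\ r\theta\big).$$

Data processing and the inequality $h_2((1+t)/2)\ge1-t^2$ for $|t|\le1$ give

$$I(R:BF)\le\frac12\sum_i\frac{(P_0(i)-P_1(i))^2}{P_0(i)+P_1(i)},$$

where a term with zero denominator is omitted. Equation (9) implies $1-\theta-b>0$. The three terms are therefore at most

$$r^2(1-b),\qquad\frac{r^2(1-b)^2}{2b},\qquad r\theta .$$

The first two sum to $r^2(1-b^2)/(2b)\le r^2/(2b)$. This proves the second inequality in Eq. (11).
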